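# Solvability of Sampled Stochastic Generalized Equations in High Dimension

Claude

*Autonomous unpublished manuscript*

We study how many samples make the sample average approximation of a stochastic generalized equation solvable, and what remains true with fewer samples. The true equation is assumed metrically regular with modulus $\kappa$ and convex inverse images. The noise has finite variance and a Lipschitz modulus of root mean square $L$. For $m$ equations, order $m\kappa^2L^2$ samples give an exact solution near a true one with high probability, whatever the number of unknowns, provided the sampling error at that solution is small against the radius of regularity. For large $m$ and $\kappa L$, this order is optimal in the worst case. For every sample size $N$, some point at distance $O(N^{-1/2})$ in mean square has expected residual $O(\sqrt{\log N}/N)$, with constants free of both dimensions. The logarithm disappears for strongly regular equations and for convex graphs, and the rate $1/N$ is then optimal. Without convex inverse images, no dimension-free rate better than the trivial $N^{-1/2}$ holds. The results are applied to stochastic conic programming.

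## 1. Introduction

We consider the stochastic generalized equation (SGE)

$$0\in\Psi_P(x):=\mathbb E_P[F(x,\xi)]+\mathcal G(x).\tag{1}$$

Here $\xi$ has law $P$ on $\Xi$, the map $F:\mathbb R^n\times\Xi\to\mathbb R^m$ is continuous in $x$ and measurable in $\xi$, its mean is finite and continuous, and $\mathcal G:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph. The model contains estimating equations, expectation constraints and stochastic variational inequalities. Given independent samples $\xi^1,\dots,\xi^N$ from $P$, its sample average approximation (SAA) is

$$0\in\Psi_N(x):=\frac1N\sum_{i=1}^NF(x,\xi^i)+\mathcal G(x).\tag{2}$$

We ask whether (2) can be solved, exactly or almost exactly, near a given solution $\bar x$ of (1).

The asymptotic theory of (2) is developed in [1, 2], and quantitative stability in [3]. Liu, Zhang, Lin and Zhang [4] proved that $\bar x$ survives a change of measure if $\Psi_P$ is metrically regular and $\Psi_P^{-1}$ is convex-valued. They combine a selection theorem of Dontchev [5] with Brouwer's theorem, whose use for estimating equations goes back to [6]. The argument needs the sampling error to be uniformly small near $\bar x$, and this can fail unless $N$ is comparable to $n$ [7].

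Other approaches do not remove this restriction in the present setting. Laws of large numbers in the Lipschitz norm [8] use a still stronger uniformity. The dimension-free analysis of [9] needs every sampled problem to be convex. One can also relax (2) by a tolerance that dominates the sampling error, as in [10]. This needs no regularity, but the tolerance is then at least of order $N^{-1/2}$.

We keep the two structural hypotheses of [4] and assume that the noise is Lipschitz with second moments (Assumption 3). No monotonicity or differentiability is required. The results are as follows.

(a) Order $m\kappa^2L^2+\sigma^2/b^2$ samples suffice for an exact solution, where $\sigma^2$ bounds the variance at $\bar x$ and $b$ is the radius of regularity (Theorem 4). For large $m$ and $\kappa L$, the first term is necessary in the worst case, even when (1) is the equation $x=0$ (Theorem 6).

(b) For every $N$, including $N\ll\min\{m,n\}$, some point near $\bar x$ solves (2) up to an expected residual $O(\kappa L\sigma\sqrt{\log(eN)}/N+\sigma^2/(bN))$. There is no logarithm if $\Psi_P$ is strongly regular or has convex graph (Theorem 10).

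(c) For large $\kappa L$ and $N\ge\kappa^2L^2$, no dimension-free bound improves on the order $\kappa L\sigma/N$. Without convex inverse images, none improves on $\sigma/\sqrt N$, which $\bar x$ itself achieves (Theorem 12).

The main new tool is Lemma 9. Lipschitz selectors of convex sets have constants that grow with the dimension [11]. We show that a convex-valued Lipschitz multifunction of a sample mean nevertheless has a selection with small *average* sensitivity to each sample, in every dimension. The construction follows Michael's successive approximations [12], with resampling in place of partitions of unity. The passage from sensitivity to sampling error is an idea from algorithmic stability [13, 14], used for estimating equations in [15]. Our lower bounds borrow the packing device of [7] and the idea of storing the sample in auxiliary coordinates [16].

Section 2 collects preliminaries, Section 3 proves (a)–(c), and Section 4 treats stochastic conic programs.

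## 2. Preliminaries

*2.1. Notation.* We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. The closed unit ball of $\mathbb R^m$ is $\mathcal B_m$, and $\mathcal B(x,r)$ is a closed ball. The Hausdorff distance is $\mathbb H$, and $S(P)=\Psi_P^{-1}(0)$. The noise, the sampling error and the residual of (2) are

$$F_0(x,\xi)=F(x,\xi)-\mathbb E_P[F(x,\xi)],\qquad \Delta_N(x)=\frac1N\sum_{i=1}^NF_0(x,\xi^i),\qquad R_N(x)=d(0,\Psi_N(x)).$$

Thus $\Psi_N=\Psi_P+\Delta_N$. We also put $D(x,\xi)=F_0(x,\xi)-F_0(\bar x,\xi)$.

*2.2. Metric Regularity and Convex Inverse Images.*

**Definition 1.** Let $\Psi$ have closed graph, let $0\in\Psi(\bar x)$ and $\kappa,b>0$, and put $V=\mathcal B(\bar x,4\kappa b)$. We call $\Psi$ *$(\kappa,b)$-regular* if

$$d(x,\Psi^{-1}(q))\le\kappa\,d(q,\Psi(x))\qquad(x\in V,\ |q|\le b).\tag{3}$$

It has *convex inverse images* if $\Psi^{-1}(q)\cap V$ is convex for $|q|\le b$. It is *strongly regular* if (3) holds and these sets are singletons.

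Metric regularity at $\bar x$ for $0$ means that (3) holds for some $\kappa$ and $b$. The following estimates are standard.

**Lemma 2.** *Let $\Psi$ be $(\kappa,b)$-regular with convex inverse images, and let $|q|,|q'|\le b$.*

*(i) The point $s(q)$ of $\Psi^{-1}(q)\cap V$ nearest to $\bar x$ satisfies*

$$|s(q)-\bar x|\le\kappa|q|,\qquad |s(q)-s(q')|^2\le\kappa^2(|q|+|q'|)\,|q-q'|.\tag{4}$$

*(ii) The sets $\mathcal C(q)=\Psi^{-1}(q)\cap\mathcal B(\bar x,2\kappa b)$ are nonempty, compact and convex, and $\mathbb H(\mathcal C(q),\mathcal C(q'))\le4\kappa|q-q'|$.*

*Proof.* Take $\bar x=0$ and put $\delta=|q-q'|$.

(i) The first bound is (3) at $x=0$. By (3) there is $y\in\Psi^{-1}(q)$ with $|y-s(q')|\le\kappa\delta$, and $y\in V$. Since $\langle s(q),y-s(q)\rangle\ge0$, we get

$$\langle s(q),s(q)-s(q')\rangle\le\kappa^2|q|\delta.$$

Add the same inequality with $q$ and $q'$ exchanged.

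(ii) Let $x\in\mathcal C(q)$. Choose $y\in\Psi^{-1}(q')$ with $|y-x|\le\kappa\delta$, so that $y\in V$. Put $t=\delta/(\delta+b)$ and $x'=(1-t)y+ts(q')$. Then

$$|x'|\le(1-t)\kappa(2b+\delta)+t\kappa b=2\kappa b,$$

so $x'\in\mathcal C(q')$. Moreover $|x'-x|\le\kappa\delta+3t\kappa b\le4\kappa\delta$. $\square$

*2.3. Resampling and Sensitivity.* A *rule* is a square-integrable vector-valued function $X$ of the sample. Its norm is $\|X\|=(\mathbb E|X|^2)^{1/2}$. Let $E_i$ denote integration over $\xi^i$. The $E_i$ are commuting orthogonal projections. Define

$$\mathcal E(X,Y)=\sum_{i=1}^N\mathbb E\langle X-E_iX,\,Y-E_iY\rangle,\qquad\mathcal E(X)=\mathcal E(X,X).$$

We call $\mathcal E(X)$ the *sensitivity* of $X$.

For $t\in[0,1]$, replace each sample independently, with probability $t$, by a fresh one. Let $X^{(t)}$ be the resulting value of $X$, and let $T_tX$ be its conditional expectation given the original sample. Then $T_t=\prod_i((1-t)I+tE_i)$.

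Diagonalizing the $E_i$ simultaneously gives the orthogonal Hoeffding decomposition $X=\sum_{k=0}^NX_k$, in which

$$\mathcal E(X,Y)=\sum_kk\,\mathbb E\langle X_k,Y_k\rangle,\qquad T_tX=\sum_k(1-t)^kX_k;\tag{5}$$

see [17, Chapter 8]. A centered sample mean $Z$ equals $Z_1$. Hence

$$T_tZ=(1-t)Z,\qquad\mathbb E|Z-Z^{(t)}|^2=2t\|Z\|^2.\tag{6}$$

## 3. Main Results

Fix $\bar x\in S(P)$ and let $V$ be as in Definition 1.

**Assumption 3.**

(a) $\Psi_P$ is $(\kappa,b)$-regular.

(b) $\Psi_P$ has convex inverse images.

(c) $\mathbb E|F_0(\bar x,\xi)|^2\le\sigma^2$, and $F_0(\cdot,\xi)$ is Lipschitz on $V$ with a measurable modulus $L(\xi)$ such that $\mathbb E[L(\xi)^2]\le L^2$.

### 3.1. Existence of an Exact Solution

We apply Brouwer's theorem in the space of right-hand sides, so that $n$ plays no role.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Under Assumption 3, for $0<r\le b$, problem (2) has a solution in $\mathcal B(\bar x,\kappa r)$ with probability at least*

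$$1-\frac4N\Big(\frac{\sigma^2}{r^2}+C_0\,m\kappa^2L^2\Big).$$

*Proof.* Put $W=\sup_{|q|\le r}|\Delta_N(s(q))-\Delta_N(\bar x)|$. We first show that

$$\mathbb EW^2\le C_0\,m\kappa^2L^2r^2/N.\tag{7}$$

By symmetrization, $\mathbb EW^2\le4\,\mathbb E\sup_{|q|\le r}|Y(q)|^2$, where $Y(q)=N^{-1}\sum_i\varepsilon_iD(s(q),\xi^i)$ and the $\varepsilon_i$ are independent random signs. Condition on the sample and put $\hat L^2=N^{-1}\sum_iL(\xi^i)^2$. For vectors $v_i$ in a Hilbert space, Pinelis' inequality [18] states that

$$\Pr\Big\{\Big|\sum_i\varepsilon_iv_i\Big|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2\sum_i|v_i|^2}\Big).$$

Hence the largest of $M$ increments $|Y(q)-Y(q')|$ with $|s(q)-s(q')|\le\delta$ has conditional root mean square at most $C\hat L\delta\sqrt{\log(2M)/N}$, with $C$ absolute.

Let $\mathcal N_j$ be a $4^{-j}r$-net of $r\mathcal B_m$ with at most $(3\cdot4^j)^m$ points, where $\mathcal N_0=\{0\}$. Link each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. By (4), the map $s$ changes by at most $\sqrt2\,\kappa r2^{-j}$ along such a link. Since $Y$ is continuous and $Y(0)=0$, the conditional root mean square of $\sup|Y|$ is at most

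$$C'\hat L\kappa r\sum_{j\ge0}2^{-j}\sqrt{m(j+1)/N}.$$

As $\mathbb E\hat L^2\le L^2$, this proves (7).

By Chebyshev's inequality, $|\Delta_N(\bar x)|\le r/2$ and $W\le r/2$ hold together with the stated probability. Then $q\mapsto-\Delta_N(s(q))$ maps $r\mathcal B_m$ continuously into itself. At a fixed point $q$, the point $x=s(q)$ satisfies $-\Delta_N(x)\in\Psi_P(x)$ and $|x-\bar x|\le\kappa r$. $\square$

To show that the term $m\kappa^2L^2$ is necessary, we need a way to remove all approximate zeros of a map.

**Lemma 5.** *Let $f:\mathbb R^d\to\mathbb R^d$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$ and $f(z)\in\mathbb Rz$ for all $z$. Suppose that $f$ vanishes on the ray through a unit vector $u$, and that $f(z)=z$ whenever the angle between $z$ and $u$ exceeds $\pi/4$. Then for each $\varepsilon>0$ there is a $2\Lambda$-Lipschitz map $g$ with $|g|=\varepsilon$ and $|f+g|\ge\varepsilon/2$ everywhere.*

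*Proof.* Write $z=\alpha u+w$ with $w\perp u$. Put $\eta=\varepsilon/(2\Lambda)$ and

$$g(z)=\varepsilon\,\frac{w-\eta u}{|w-\eta u|}.$$

This map is $(\varepsilon/\eta)$-Lipschitz. There are three cases.

If $\alpha<|w|$, then $f(z)=z$ and

$$|z+g(z)|\ge\Big\langle z+g(z),\frac{g(z)}\varepsilon\Big\rangle=\varepsilon+\frac{|w|^2-\eta\alpha}{\sqrt{|w|^2+\eta^2}}\ge\varepsilon-\eta\ge\frac\varepsilon2.$$

If $\alpha\ge|w|$ and $|w|\le\eta$, then $|f(z)|=|f(z)-f(\alpha u)|\le\varepsilon/2$.

If $\alpha\ge|w|>\eta$, then $f(z)$ lies on the line $\mathbb Rz$, whose distance from $g(z)$ is

$$\frac{\varepsilon|w|(\alpha+\eta)}{\sqrt{\alpha^2+|w|^2}\sqrt{|w|^2+\eta^2}}\ge\frac\varepsilon2.\qquad\square$$

**Theorem 6.** *There are absolute constants $c,L_0>0$ with the following property. Let $m\ge5$, $\sigma>0$, $L\ge L_0$ and $2\le N\le cmL^2$. There is an SGE with $n=m$, finite $\Xi$, $\mathcal G\equiv\{0\}$ and $\mathbb E_P[F(x,\xi)]=x$, satisfying Assumption 3 with $\kappa=1$ and every $b$, such that*

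$$\inf_{x\in\mathbb R^m}R_N(x)\ge\frac{\sigma}{24N}$$

*with probability at least $1-2\exp(-\min\{m,N\}/300)$.*

*Proof.* Let $k=\min\{N,\lfloor(m-1)/2\rfloor\}$. Then $2\le k\le N$ and $k\ge\min\{N,m/3\}$. We work with $x=(y,z)\in\mathbb R^k\times\mathbb R^{k+1}$ and let $F$ be the identity in any remaining coordinates.

*Step 1. The sample.* Let $\xi$ be uniform on $\{1,\dots,k\}$. Let $p$ be the uniform probability vector and $\hat p=N^{-1}\sum_ie_{\xi^i}$. Put $\beta=\frac16\sqrt{k/N}$.

The centered binomial variable $B=N(\hat p_1-p_1)$ has variance $v\ge N/(2k)\ge1/2$, and $\mathbb EB^4\le3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|B|\ge\sqrt{v/5}$. Together with the Cauchy–Schwarz inequality, this yields

$$\sqrt{k/(10N)}\le\mathbb E|\hat p-p|_1\le\sqrt{k/N}.$$

Changing one sample changes $|\hat p-p|_1$ by at most $2/N$. By McDiarmid's inequality, a deviation of size $t$ from the mean, in a given direction, has probability at most $e^{-Nt^2/2}$.

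Let $\mathcal A$ be the set of possible values $\pi$ of $\hat p$ with $\beta\le|\pi-p|_1\le12\beta$. It follows that $\Pr\{\hat p\in\mathcal A\}\ge1-2e^{-k/100}$.

*Step 2. A ray of zeros.* By comparison of volumes, $\frac14\mathcal B_k$ contains points $v_a$, indexed by $a\in\{\pm1\}^k$, at mutual distance at least $1/8$. For $z=(z_0,z')\in\mathbb R\times\mathbb R^k$, put

$$\psi_a(z)=(1-16|z'/z_0-v_a|)_+\quad\text{if }z_0>0,\qquad\psi_a(z)=0\quad\text{otherwise}.$$

The sets $\{\psi_a>0\}$ are disjoint and lie in the cone $|z'|\le5z_0/16$. Any two nonzero vectors of this cone make an angle less than $\pi/4$. On the cone, the derivative of $z\mapsto\psi_a(z)z$ has norm at most $1+16|z|^2/z_0^2\le19$ almost everywhere. So this map is $19$-Lipschitz.

For $\pi\in\mathcal A$, define

$$f_\pi(z)=z-\sum_a\frac{\langle a,\pi-p\rangle}{\beta}\,\psi_a(z)z.$$

The coefficients lie in $[-12,12]$ and the sets $\{\psi_a>0\}$ are disjoint, so $f_\pi$ is $229$-Lipschitz.

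Choose $a_\pi$ with $\langle a_\pi,\pi-p\rangle=|\pi-p|_1$. Its coefficient is at least $1$, and $\psi_{a_\pi}$ takes every value in $(0,1]$. Hence $f_\pi$ vanishes on a ray in the cone. Let $g_\pi$ be the map given by Lemma 5 with $\varepsilon=\sigma/(12N)$.

*Step 3. The integrand.* Put $y_\pi=\sigma(\pi-p)$ and

$$\omega_\pi(y)=\min\{1,(2-|y-y_\pi|/\varepsilon)_+\}.$$

Distinct points $y_\pi$ are at least $\sigma/N$ apart, and $|y_\pi|\ge\sigma\beta/\sqrt k\ge2\varepsilon$. So the $\omega_\pi$ have disjoint supports and vanish at $0$. Define $F=(F^1,F^2)$ by

$$F^1(x,\xi)=y-\sigma(e_\xi-p),$$

$$F^2(x,\xi)=z-\sum_a\frac{\langle a,e_\xi-p\rangle}{\beta}\psi_a(z)z+\sum_{\pi\in\mathcal A}\frac{\langle a_\pi,e_\xi-p\rangle}{|\pi-p|_1}\,\omega_\pi(y)g_\pi(z).$$

The mean of $F$ is $x$, and $\mathbb E|F_0(0,\xi)|^2\le\sigma^2$. All coefficients in the two sums are at most $2/\beta$ in absolute value, and each product $\omega_\pi g_\pi$ is $459$-Lipschitz. By disjointness, $F_0(\cdot,\xi)$ has Lipschitz constant at most

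$$\frac2\beta(19+459)\le6000\sqrt{N/k}.$$

This is at most $L$ if $L_0=6000$ and $c=1/(3L_0^2)$.

*Step 4. The residual.* Suppose that $\hat p\in\mathcal A$. The sample average of $F^1$ is $y-y_{\hat p}$. If its norm is at most $\varepsilon$, then $\omega_{\hat p}(y)=1$ and all other $\omega_\pi(y)$ vanish. The sample average of $F^2$ is then $f_{\hat p}(z)+g_{\hat p}(z)$, which has norm at least $\varepsilon/2$. In either case $R_N(x)\ge\varepsilon/2$. $\square$

*Remark 7.* Rescaling $x$ gives the same result for any $\kappa$, with $\kappa L$ in place of $L$. Convolution in $x$ with a narrow symmetric mollifier makes $F(\cdot,\xi)$ smooth and preserves the theorem with $25$ in place of $24$. Differentiability with bounded Jacobians therefore does not lower the threshold.

### 3.2. Dimension-Free Approximate Solvability

We now estimate $\Delta_N$ at one well-chosen random point, with no uniform law. The first lemma is a vector-valued, mean-square version of the stability bound in [14].

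**Lemma 8.** *Under Assumption 3(c), every rule $X$ with values in $V$ satisfies*

$$\mathbb E|\Delta_N(X)-\Delta_N(\bar x)|\le\frac L{\sqrt N}\Big(\|X-\bar x\|+2\sqrt{\mathcal E(X)}\Big).$$

*Proof.* Put $u_i=D(E_iX,\xi^i)$, noting that $E_iX\in V$. By the Cauchy–Schwarz inequality,

$$\frac1N\sum_i\mathbb E|D(X,\xi^i)-u_i|\le\frac LN\sum_i\|X-E_iX\|\le L\sqrt{\mathcal E(X)/N}.\tag{8}$$

Since $E_iX$ is independent of $\xi^i$, we have $E_iu_i=0$ and $\|u_i\|\le L\|X-\bar x\|$. For $i\ne j$, the projections commute, so

$$\mathbb E\langle u_i,u_j\rangle=\mathbb E\langle u_i-E_ju_i,\,u_j-E_iu_j\rangle.$$

The variable $D(E_iE_jX,\xi^i)$ does not depend on $\xi^j$. Therefore

$$\|u_i-E_ju_i\|\le\|u_i-D(E_iE_jX,\xi^i)\|\le L\|E_i(X-E_jX)\|\le L\|X-E_jX\|.$$

Summing over $i$ and $j$ gives

$$\Big\|\sum_iu_i\Big\|^2\le NL^2\big(\|X-\bar x\|^2+\mathcal E(X)\big).$$

Combine this with (8). $\square$

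**Lemma 9 (selection of small sensitivity).** *Let $\mathcal C:\mathbb R^m\rightrightarrows\mathbb R^n$ have nonempty closed convex values, with $\bar x\in\mathcal C(0)$ and $\mathbb H(\mathcal C(q),\mathcal C(q'))\le\lambda|q-q'|$. Let $Z$ be a centered square-integrable sample mean in $\mathbb R^m$. Then there is a rule $X$ with $X\in\mathcal C(Z)$ almost surely and*

$$\|X-\bar x\|^2\le8\lambda^2\|Z\|^2,\qquad\mathcal E(X)\le24\lambda^2\|Z\|^2\log(eN).$$

*Proof.* Take $\bar x=0$ and put $\rho=\sqrt2\,\lambda\|Z\|$.

*Step 1. Resampling nearly preserves selections.* Let $Y\in\mathcal C(Z)$ be a rule. Then $Y^{(t)}\in\mathcal C(Z^{(t)})$, so

$$d(Y^{(t)},\mathcal C(Z))\le\lambda|Z-Z^{(t)}|.$$

The distance to $\mathcal C(Z)$ is a convex function. Jensen's inequality and (6) give

$$\|d(T_tY,\mathcal C(Z))\|\le\rho\sqrt t.\tag{9}$$

*Step 2. Construction.* Let $\Pi$ be the metric projection onto $\mathcal C(Z)$. It preserves measurability, since the projection of $x$ onto $\mathcal C(q)$ is continuous in $(x,q)$. Put $t_j=4^{-j}$, and let $J$ be the least positive integer with $4^J\ge N$. Then $J\le\log(eN)$. Define

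$$Y_1=h_1=\Pi(0),\qquad Y_{j+1}=\Pi(T_{t_j}Y_j),\qquad h_{j+1}=Y_{j+1}-T_{t_j}Y_j.$$

We have $\|h_1\|\le\lambda\|Z\|\le\rho$. With (9), this gives $\|h_j\|\le2^{1-j}\rho$ for all $j$.

Let $X=Y_J$, which belongs to $\mathcal C(Z)$. Unwinding the recursion,

$$X=\sum_{j=1}^JW_j,\qquad W_j=T_{t_{J-1}}\cdots T_{t_j}h_j\quad(j<J),\qquad W_J=h_J.$$

Each $T_t$ is a contraction, so $\|X\|\le2\rho$.

*Step 3. Almost orthogonality.* For $i\le j$, we claim that

$$|\mathcal E(W_i,W_j)|\le4^i\|h_i\|\,\|h_j\|\le4\rho^2\,2^{-(j-i)}.$$

By (5), $\mathcal E(W_i,W_j)=\sum_k\mu_k\,\mathbb E\langle(h_i)_k,(h_j)_k\rangle$ with multipliers $\mu_k\ge0$. If $i<J$, then $\mu_k\le k(1-t_i)^k\le1/t_i=4^i$. If $i=J$, then $\mu_k=k\le N\le4^J$. The Cauchy–Schwarz inequality proves the claim.

Summing over all pairs gives $\mathcal E(X)\le12J\rho^2$. $\square$

**Theorem 10.** *Suppose that Assumption 3 holds, and let $N\ge1$.*

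*(i) There is a rule $X$ with values in $V$ such that*

$$\mathbb E|X-\bar x|^2\le\frac{128\kappa^2\sigma^2}N,\qquad\mathbb ER_N(X)\le\frac{52\,\kappa L\sigma\sqrt{\log(eN)}}N+\frac{\sigma^2}{4bN}.$$

*(ii) If in addition $\Psi_P$ is strongly regular or has convex graph, there is a rule $X$ with values in $V$ such that*

$$\mathbb E|X-\bar x|^2\le\frac{4\kappa^2\sigma^2}N,\qquad\mathbb ER_N(X)\le\frac{4\kappa L\sigma}N+\frac{\sigma^2}{bN}.$$

*Proof.* Put $Z=-\Delta_N(\bar x)$, so that $\|Z\|^2\le\sigma^2/N$. If $q\in\Psi_P(X)$, then

$$R_N(X)\le|q-Z|+|\Delta_N(X)-\Delta_N(\bar x)|.\tag{10}$$

Let $\tau$ be the projection onto $b\mathcal B_m$. It is $1$-Lipschitz, and

$$|\tau(q)-q|=(|q|-b)_+\le|q|^2/(4b).\tag{11}$$

(i) Apply Lemma 9 to $q\mapsto\mathcal C(\tau(q))$, with $\mathcal C$ from Lemma 2 and $\lambda=4\kappa$. We obtain $X$ with $\tau(Z)\in\Psi_P(X)$ and

$$\|X-\bar x\|^2\le\frac{128\kappa^2\sigma^2}N,\qquad\mathcal E(X)\le\frac{384\kappa^2\sigma^2\log(eN)}N.$$

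Now use (10), (11), Lemma 8 and $\sqrt{128}+2\sqrt{384}<52$.

(ii) If $\Psi_P$ is strongly regular, then $s$ is $\kappa$-Lipschitz by (3). Take $X=s(\tau(Z))$, so that $\|X-\bar x\|\le\kappa\sigma/\sqrt N$. Comparison with $s(\tau(E_iZ))$ gives $\|X-E_iX\|\le\kappa\sigma/N$. Hence $\mathcal E(X)\le\kappa^2\sigma^2/N$, and we conclude as in (i).

If $\Psi_P$ has convex graph, put

$$Y=s(\tau(2Z)),\qquad X=T_{1/2}Y,\qquad q=T_{1/2}[\tau(2Z)].$$

The graph is closed and convex, so $q\in\Psi_P(X)$. By (6), $Z=T_{1/2}(2Z)$, and (11) then gives $\mathbb E|q-Z|\le\sigma^2/(bN)$. Also

$$\|X-\bar x\|\le\|Y-\bar x\|\le2\kappa\sigma/\sqrt N.$$

Since $k4^{-k}\le1/4$ for all integers $k\ge0$, formula (5) gives $\mathcal E(X)\le\|Y-\bar x\|^2/4$. Lemma 8 and (10) finish the proof. $\square$

*Remark 11.* Like the existence theorem of [4], Theorem 10 is not an algorithm, since $X$ is built from $P$. It does not exclude solutions of (2) far from $S(P)$. However, (3) gives $d(X,S(P))\le\kappa(R_N(X)+|\Delta_N(X)|)$ for every rule with values in $V$. Lemma 8 therefore yields a dimension-free bound in the opposite direction for all such rules with small residual and bounded sensitivity.

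### 3.3. Optimality of the Rate and the Role of Convexity

**Theorem 12.** *Let $N\ge1$ and $\sigma,\varrho>0$. In each case below there is an SGE, in a dimension depending on the parameters, with finite $\Xi$ and $\mathbb E_P[F(x,\xi)]=x$, such that for every sample*

$$R_N(x)\le\varepsilon\quad\Longrightarrow\quad d(x,S(P))\ge\varrho.$$

*(i) For any given $L\ge12$, Assumption 3 holds with $\kappa=1$ and every $b$, $\mathcal G\equiv\{0\}$, and*

$$\varepsilon=\min\Big\{\frac{L\sigma}{540N},\frac{\sigma}{80\sqrt N}\Big\}.$$

*(ii) Parts (a) and (c) of Assumption 3 hold with $\kappa=3$, $L=12$ and every $b$, each $F(\cdot,\xi)$ is affine, and $\varepsilon=\sigma/(80\sqrt N)$.*

*Proof.* *Step 1. An amplifier.* Let $k=2N$, and define $\xi,p,\hat p$ as in Theorem 6. At least half of the $k$ values are unobserved, so $|\hat p-p|_1\ge1$. Put

$$\hat y=\sigma(\hat p-p),\qquad r=\frac\sigma{20\sqrt N},\qquad\ell=\frac r{\sqrt k}.$$

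In both cases $\varepsilon\le r/4$.

Let $Q=[-M\ell,M\ell]^k$, where $M$ is an integer with $M\ell\ge2\sigma$, and let $\Theta=Q\cap\ell\mathbb Z^k$. Let $A(\xi)$ be the diagonal operator on $\mathbb R^\Theta$ with entries $6\langle\operatorname{sgn}\theta,e_\xi-p\rangle$, where signs are taken coordinatewise and $\operatorname{sgn}0=0$. It has mean zero and operator norm at most $12$. It annihilates the basis vector $e_0$ indexed by $0\in\Theta$.

Call $\theta$ *good* if $|\theta-\hat y|\le13r/4$. For a good $\theta$,

$$\langle\operatorname{sgn}\theta,\hat p-p\rangle\ge|\hat p-p|_1-\frac2\sigma|\theta-\hat y|_1\ge1-\frac{13r\sqrt k}{2\sigma}\ge\frac12.$$

So the sample average $\hat A$ of $A$ has entries at least $3$ at the good indices.

Let $\Pi$ be the coordinate projection onto the good indices. Suppose that $|\Pi u_0|\ge\varepsilon$ and $|u_j-\hat Au_{j-1}|\le\varepsilon$ for $1\le j\le K$. Then $|\Pi u_j|\ge3|\Pi u_{j-1}|-\varepsilon$, and induction gives

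$$|u_K|\ge2^K\varepsilon.\tag{12}$$

Fix $K\ge1$ with $2^K\varepsilon\ge\varrho$.

*Step 2. Proof of (i).* Let $\phi(t)=\cos(\pi t/2)$ on $[-1,1]$ and $\phi=0$ elsewhere. For $y\in Q$, define $h(y)\in\mathbb R^\Theta$ by

$$h(y)_\theta=\varepsilon\prod_{j=1}^k\phi\Big(\frac{y_j-\theta_j}\ell\Big).$$

Extend $h$ to $\mathbb R^k$ by composing with the projection onto $Q$.

On $[-M,M]$, the curve $t\mapsto(\phi(t-i))_{|i|\le M}$ lies on the unit sphere and has speed $\pi/2$. On $Q$, the map $h/\varepsilon$ is a tensor product of $k$ such curves, so $|h|=\varepsilon$ and the partial derivatives of $h$ are orthogonal. Its Lipschitz constant is thus at most $\pi\varepsilon/(2\ell)\le45\varepsilon N/\sigma\le L/12$.

For $x=(y,u_1,\dots,u_K)$, put

$$F(x,\xi)=\big(y-\sigma(e_\xi-p),\ u_1-A(\xi)h(y),\ u_2-A(\xi)u_1,\ \dots,\ u_K-A(\xi)u_{K-1}\big).$$

Since $h(0)=\varepsilon e_0$, Assumption 3 holds at $\bar x=0$.

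If $R_N(x)\le\varepsilon$, then $|y-\hat y|\le r/4$ and $y\in Q$. The vector $h(y)$ is supported on indices within distance $r$ of $y$, and these are good. Apply (12) with $u_0=h(y)$.

*Step 3. Proof of (ii).* For $y\in Q$, call $(\theta,\theta',t)\in\Theta^2\times[0,1]$ *admissible* if

$$|y-\theta|\le(2+t)r,\qquad|y-\theta'|\le(1+t)r.$$

Let $U(y)$ be the set of vectors $r((1-t)e_\theta+te_{\theta'})$ arising from admissible triples. Since $\Theta$ is a finite $r$-net of $Q$, the multifunction $U$ has nonempty values and closed graph.

We claim that $U$ is $\sqrt2$-Lipschitz for $\mathbb H$. By subdividing segments, it suffices to treat $|y'-y|=\delta r$ with $\delta\le1$. Let $(\theta,\theta',t)$ be admissible for $y$.

- If $t+\delta\le1$, then $(\theta,\theta',t+\delta)$ is admissible for $y'$.
- Otherwise, choose $\theta''\in\Theta$ within $r$ of $y'$. Then $(\theta',\theta'',t+\delta-1)$ is admissible for $y'$.

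In both cases the associated vector moves by at most $\sqrt2\,\delta r$, which proves the claim. Extend $U$ to $\mathbb R^k$ by composing with the projection onto $Q$.

For $x=(y,u_0,\dots,u_K)$, put

$$F(x,\xi)=\big(y-\sigma(e_\xi-p),\ u_0,\ u_1-A(\xi)u_0,\ \dots,\ u_K-A(\xi)u_{K-1}\big),$$

$$\mathcal G(x)=\{0\}\times(-U(y))\times\{0\}.$$

Write $q_y$ for the first block of $q$. Then $\Psi_P^{-1}(q)=q+\{0\}\times U(q_y)\times\{0\}$, which is $(1+\sqrt2)$-Lipschitz for $\mathbb H$. So (3) holds globally with $\kappa=3$. Assumption 3(c) holds at $\bar x=(0,re_0,0,\dots,0)$.

Suppose that $R_N(x)\le\varepsilon=r/4$. Then $|y-\hat y|\le r/4$ and $d(u_0,U(y))\le r/4$. Every element of $U(y)$ has norm at least $r/\sqrt2$ and is supported on good indices. Hence $|\Pi u_0|\ge\varepsilon$, and (12) applies. Since $u_K=0$ on $S(P)$, the proof is complete. $\square$

The constant rule $\bar x$ always has $\mathbb ER_N(\bar x)\le\sigma/\sqrt N$. Thus, for $\kappa L\ge12$ and up to the localization term $\sigma^2/(bN)$, the best dimension-free residual near a strongly regular solution has order $\min\{\kappa L\sigma/N,\sigma/\sqrt N\}$. The same holds for convex graphs.

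## 4. Application to Stochastic Conic Programming

Consider the problem

$$\min\ \mathbb E_P[f(x,\xi)]\quad\text{s.t.}\quad g(x):=\mathbb E_P[G(x,\xi)]\in\mathcal K,\quad x\in\mathcal X,\tag{13}$$

where $\mathcal X\subset\mathbb R^n$ is closed and convex and $\mathcal K\subset\mathbb R^m$ is a closed convex cone. The cone may have empty interior, so equality constraints are allowed. The functions $f$ and $G$ are continuous in $x$ and measurable in $\xi$, and neither has to be convex. Write $\hat f_N$ and $\hat G_N$ for their sample averages. The SAA problem with tolerance $\varepsilon\ge0$ is

$$\min\ \hat f_N(x)\quad\text{s.t.}\quad d(\hat G_N(x),\mathcal K)\le\varepsilon,\quad x\in\mathcal X.\tag{14}$$

Let $\bar x$ solve (13), with optimal value $\bar v$. Suppose that $g$ is differentiable and that Robinson's constraint qualification holds:

$$0\in\operatorname{int}\{g(\bar x)+\mathcal Jg(\bar x)(\mathcal X-\bar x)-\mathcal K\}.$$

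Define $\Psi(x)=g(\bar x)+\mathcal Jg(\bar x)(x-\bar x)-\mathcal K$ for $x\in\mathcal X$, and $\Psi(x)=\emptyset$ otherwise. This multifunction has closed convex graph, and $0$ is interior to its range. By the Robinson–Ursescu theorem [19], it is $(\kappa,b)$-regular for some $\kappa$ and $b$. Let $V=\mathcal B(\bar x,4\kappa b)$.

**Theorem 13.** *In this setting, suppose that $\mathcal Jg$ is $M$-Lipschitz on $V$ in operator norm and that $G$ satisfies Assumption 3(c). Suppose also that $f(\bar x,\xi)$ has variance at most $\sigma_f^2$, and that $f(\cdot,\xi)$ is Lipschitz on $V$ with a modulus of root mean square at most $L_f$.*

*(i) Let $0<\delta<1/2$ and*

$$\varepsilon\ge\frac{4\kappa L\sigma+\sigma^2/b+2M\kappa^2\sigma^2}{\delta N}.$$

*With probability at least $1-2\delta$, problem (14) is feasible and its optimal value is at most*

$$\bar v+\frac{\sigma_f+2\kappa\sigma L_f}{\delta\sqrt N}.$$

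*(ii) Let $0<r\le b$ and $M\kappa^2r\le1$. With probability at least $1-16(\sigma^2/r^2+C_0m\kappa^2L^2)/N$, problem (14) with $\varepsilon=0$ has a feasible point in $\mathcal B(\bar x,\kappa r)$.*

*Proof.* Put $e(x)=g(x)-g(\bar x)-\mathcal Jg(\bar x)(x-\bar x)$, so that $|e(x)|\le M|x-\bar x|^2/2$ on $V$. Take $F=G-e$, and let $\mathcal G=-\mathcal K$ on $\mathcal X$ and $\mathcal G=\emptyset$ elsewhere. Then $\Psi_P=\Psi$, and $F$ has the same noise as $G$.

(i) Let $X$ be the rule of Theorem 10(ii). It lies in $\mathcal X$ almost surely, because its residual is finite. We have

$$\mathbb E\,d(\hat G_N(X),\mathcal K)\le\mathbb ER_N(X)+\mathbb E|e(X)|\le\delta\varepsilon,$$

$$\mathbb E|\hat f_N(X)-\bar v|\le\frac{\sigma_f}{\sqrt N}+L_f\|X-\bar x\|\le\frac{\sigma_f+2\kappa\sigma L_f}{\sqrt N}.$$

Apply Markov's inequality to both quantities.

(ii) By (7), both $|\Delta_N(\bar x)|\le r/4$ and $W\le r/4$ hold with the stated probability. Also $|e(s(q))|\le r/2$ for $|q|\le r$. Hence $q\mapsto-\Delta_N(s(q))-e(s(q))$ has a fixed point $q$ in $r\mathcal B_m$. The point $x=s(q)$ lies in $\mathcal X\cap\mathcal B(\bar x,\kappa r)$ and satisfies $\hat G_N(x)\in\mathcal K$. $\square$

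## 5. Conclusion

Under metric regularity, convex inverse images and Lipschitz noise, the worst-case sample size for exact solvability of the SAA is governed by $m\kappa^2L^2$ when $m$ and $\kappa L$ are large. Below that size, a residual of order $\sqrt{\log N}/N$ is still attainable near the true solution, in every dimension. The convexity hypothesis, used in [4] to obtain a continuous selection, cannot be dropped from this result. The rate $1/N$ is exact for strongly regular equations and for convex graphs. We do not know whether the factor $\sqrt{\log N}$ is needed for general convex inverse images.

## References

[1] A. J. King and R. T. Rockafellar, "Asymptotic theory for solutions in statistical estimation and stochastic programming," *Mathematics of Operations Research*, vol. 18, pp. 148–162, 1993.

[2] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, 2009.

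[3] Y. Liu, W. Römisch, and H. Xu, "Quantitative stability analysis of stochastic generalized equations," *SIAM Journal on Optimization*, vol. 24, pp. 467–497, 2014.

[4] Q. Liu, J. Zhang, S. Lin, and L.-W. Zhang, "Stability analysis of stochastic generalized equation via Brouwer's fixed point theorem," *Mathematical Problems in Engineering*, 2018.

[5] A. L. Dontchev, "A local selection theorem for metrically regular mappings," *Journal of Convex Analysis*, vol. 11, pp. 81–94, 2004.

[6] J. Aitchison and S. D. Silvey, "Maximum-likelihood estimation of parameters subject to restraints," *Annals of Mathematical Statistics*, vol. 29, pp. 813–828, 1958.

[7] V. Feldman, "Generalization of ERM in stochastic convex optimization: the dimension strikes back," in *Advances in Neural Information Processing Systems*, 2016.

[8] L. Tian and J. O. Royset, "Lipschitzian SLLNs for random functions," arXiv:2607.20411, 2026.

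[9] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *Journal of Machine Learning Research*, vol. 11, pp. 2635–2670, 2010.

[10] T. Lew, R. Bonalli, and M. Pavone, "Sample average approximation for stochastic programming with equality constraints," arXiv:2206.09963, 2022.

[11] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Mathematical Journal*, vol. 36, pp. 113–134, 1989.

[12] E. Michael, "Continuous selections. I," *Annals of Mathematics*, vol. 63, pp. 361–382, 1956.

[13] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, pp. 499–526, 2002.

[14] V. Feldman and J. Vondrák, "Generalization bounds for uniformly stable algorithms," in *Advances in Neural Information Processing Systems*, 2018.

[15] Q. Chen, V. Syrgkanis, and M. Austern, "Debiased machine learning without sample-splitting for stable estimators," in *Advances in Neural Information Processing Systems*, 2022.

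[16] I. Amir, T. Koren, and R. Livni, "SGD generalizes better than GD (and regularization doesn't help)," in *Conference on Learning Theory*, 2021.

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[18] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, pp. 1679–1706, 1994.

[19] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.
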